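# A short proof of strong convergence of a two-step iterative algorithm for split feasibility problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the strong convergence theorem of Tang and Chang for consistent split feasibility problems defined by firmly nonexpansive mappings in Hilbert spaces. The proof rests on one descent inequality. It needs no preliminary bound on the iterates, no lemma on recursive inequalities, and no separate treatment of monotone and nonmonotone behavior. The weights $\alpha_n,\beta_n\in(0,1)$ and the relaxation parameters $\rho_n\in(0,4)$ are assumed to satisfy $\sum(\alpha_n+\beta_n)=\infty$ and $\alpha_n+\beta_n=o(\rho_n(4-\rho_n))$. This covers the original theorem under the condition $\inf\rho_n(4-\rho_n)>0$, which its proof uses and its statement omits. An example shows that the statement is false without an additional condition on $\rho_n$.

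**MSC:** 47J25; 47H09; 90C25

**Keywords:** split feasibility problem; Halpern iteration; firmly nonexpansive mapping; self-adaptive stepsize; strong convergence

## 1 Introduction

Let $C$ and $Q$ be nonempty closed convex subsets of real Hilbert spaces $H_1$ and $H_2$, and let $A:H_1\to H_2$ be a bounded linear operator. The split feasibility problem (SFP), which goes back to Censor and Elfving [1], asks for a point of

$$\Gamma=\{x\in C: Ax\in Q\}. \tag{1.1}$$

We suppose throughout that $\Gamma\neq\emptyset$.

The basic method for this problem is the CQ algorithm of Byrne [2],

$$x_{n+1}=P_C\big(x_n-\tau_nA^*(I-P_Q)Ax_n\big), \tag{1.2}$$

whose admissible stepsizes depend on $\|A\|$. López *et al.* [3] removed this dependence by taking

$$\tau_n=\frac{\rho_n\|(I-P_Q)Ax_n\|^2}{2\|A^*(I-P_Q)Ax_n\|^2},\qquad 0<\rho_n<4. \tag{1.3}$$

In infinite dimensions one can expect only weak convergence from (1.2); see [4]. A standard remedy, due to Halpern [5], is to average each step with a fixed vector $u$. He and Zhao [6] applied it to a relaxed CQ algorithm.

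Tang and Chang [7] considered the case $C=F(S)$, $Q=F(T_1)\cap F(T_2)$, where $S,T_1,T_2$ are firmly nonexpansive and $F(\cdot)$ denotes the fixed point set. Their algorithm, which is (3.1) below, makes two Halpern steps with weights $\beta_n$ and $\alpha_n$ and then applies $S$. Their Theorem 3.1 asserts that $x_n\to P_\Gamma u$ if the functions $\|(I-T_i)(\cdot)\|$ are convex, $\rho_n\in(0,4)$, and

$$\alpha_n\to0,\qquad \beta_n\to0,\qquad \sup_n\frac{\alpha_n}{\beta_n}<\infty,\qquad \sum_n\beta_n=\infty. \tag{1.4}$$

That statement needs a correction. Just before inequality (3.6) of [7], the proof makes an assumption equivalent to

$$\inf_n\rho_n(4-\rho_n)>0. \tag{1.5}$$

This does not follow from the stated hypotheses, and without it the conclusion can fail (Example 3.3). We therefore regard (1.5) as part of their theorem.

The proof in [7] first bounds the iterates and then derives a recursion of the form

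$$s_{n+1}\le(1-t_n)s_n+t_nb_n,\qquad s_n=\|x_n-P_\Gamma u\|^2. \tag{1.6}$$

It uses Xu's lemma [8] when $\{s_n\}$ is eventually decreasing, and the index construction of Maingé [9] otherwise. Shorter treatments of algorithms of this kind are known. The two cases can be moved into a lemma on real sequences, as was done by Saejung and Yotkaew [10] and by He and Yang [11]; see [12] for an application to CQ-type methods. They can also be moved into a general convergence theorem such as that of Aoyama, Kimura and Kohsaka [13]. Alternatively, one can avoid the cases by estimating $\limsup b_n$ along a subsequence that attains it and then applying Xu's lemma (cf. [14, 15]). These approaches still rest on a bound for the whole sequence, a recursion like (1.6), and a separate convergence lemma for that recursion.

The purpose of this article is to prove the theorem without those three ingredients. With $p=P_\Gamma u$, we keep the exact contribution of the vector $u$ to the decrease of $s_n$. It is a positive multiple of the quadratic function $\langle w-u,w-p\rangle$, evaluated at the new point $w$. This function is bounded below, has bounded sublevel sets, and dominates $\|w-p\|^2$ on $\Gamma$. At the indices where $s_n$ fails to decrease substantially, these properties give in turn small residuals, a weak cluster point, and closeness to $p$ in norm. The other indices need no analysis. The argument also dispenses with the convexity hypothesis and the bound on $\alpha_n/\beta_n$, and it weakens (1.5).

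## 2 Preliminaries and lemmas

All Hilbert spaces are real. We write $\to$ for strong and $\rightharpoonup$ for weak convergence. Apart from elementary properties of weak limits, we use two facts without proof. First, every bounded sequence has a weakly convergent subsequence. Second, the metric projection $p=P_\Gamma u$ onto a nonempty closed convex set $\Gamma$ exists and satisfies

$$\langle u-p,q-p\rangle\le0,\qquad q\in\Gamma. \tag{2.1}$$

A mapping $T$ of a Hilbert space $H$ into itself is *firmly nonexpansive* if, with $R=I-T$,

$$\|Tx-Ty\|^2+\|Rx-Ry\|^2\le\|x-y\|^2,\qquad x,y\in H. \tag{2.2}$$

Substituting $T=I-R$ and expanding turns this into

$$\|Rx-Ry\|^2\le\langle Rx-Ry,x-y\rangle,\qquad x,y\in H. \tag{2.3}$$

The first lemma is classical (see, for example, [16]). We include its proof for completeness.

**Lemma 2.1** *Let $T:H\to H$ be firmly nonexpansive. Then $F(T)$ is closed and convex. If $z_k\rightharpoonup z$ and $(I-T)z_k\to0$, then $z\in F(T)$.*

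*Proof* A point $z$ is fixed if and only if $\|Rx\|^2\le\langle Rx,x-z\rangle$ for all $x$: use (2.3) in one direction and take $x=z$ in the other. Each of these conditions on $z$ defines a closed convex set. For the second assertion, (2.3) gives $\|Rz_k-Rz\|^2\le\langle Rz_k-Rz,z_k-z\rangle\to0$, so $Rz=0$. □

For fixed $u,p\in H_1$, put $h(w)=\langle w-u,w-p\rangle$. Then

$$h(w)=\Big\|w-\frac{u+p}{2}\Big\|^2-\frac14\|u-p\|^2=\|w-p\|^2-\langle u-p,w-p\rangle. \tag{2.4}$$

The next lemma treats both steps of the algorithm. It is the usual estimate for the stepsize (1.3) (cf. [3]), with the averaging toward $u$ included. Here and below, a quotient with zero denominator is taken to be $0$, and

$$\kappa=\frac{1}{20(1+\|A\|^2)}.$$

**Lemma 2.2** *Let $T:H_2\to H_2$ be firmly nonexpansive with $Ap\in F(T)$. For $x\in H_1$, $\lambda\in(0,1)$ and $\rho\in(0,4)$, set*

$$r=(I-T)Ax,\qquad \tau=\frac{\rho\|r\|^2}{2\|A^*r\|^2},\qquad y=\lambda u+(1-\lambda)(x-\tau A^*r).$$

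*Then*

$$\|x-p\|^2-\|y-p\|^2\ge\kappa\rho(4-\rho)\big(\|x-y\|^2+\|r\|^2\big)+\frac{2\lambda}{1-\lambda}h(y).$$

*Proof* Applying (2.3) to $Ax$ and $Ap$ gives $\|r\|^2\le\langle A^*r,x-p\rangle$. In particular, $A^*r=0$ only if $r=0$. Put $d=\|x-y\|$ and $e=\|r\|^2/\|A^*r\|$. Then $\|r\|\le\|A\|e$ and

$$2\tau\langle A^*r,y-p\rangle\ge2\tau\|r\|^2-2\tau\|A^*r\|d=\rho e^2-\rho de.$$

The definition of $y$ can be written as $x-y=\tau A^*r+\frac{\lambda}{1-\lambda}(y-u)$. Hence

$$\|x-p\|^2-\|y-p\|^2=d^2+2\langle x-y,y-p\rangle\ge d^2-\rho de+\rho e^2+\frac{2\lambda}{1-\lambda}h(y).$$

The quadratic form $d^2-\rho de+\rho e^2$ has determinant $\rho(4-\rho)/4>0$ and trace $1+\rho<5$, so its smaller eigenvalue is at least $\rho(4-\rho)/20$. Since $d^2+\|r\|^2\le(1+\|A\|^2)(d^2+e^2)$, the lemma follows. □

## 3 Main results

**Theorem 3.1** *Let $A:H_1\to H_2$ be a bounded linear operator between real Hilbert spaces. Let $S:H_1\to H_1$ and $T_1,T_2:H_2\to H_2$ be firmly nonexpansive, and suppose that*

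$$\Gamma=\{x\in F(S):Ax\in F(T_1)\cap F(T_2)\}\ne\emptyset.$$

*Given $u,x_0\in H_1$, define*

$$\begin{cases} y_n=\beta_nu+(1-\beta_n)\big(x_n-\tau_nA^*(I-T_1)Ax_n\big),\\ v_n=\alpha_nu+(1-\alpha_n)\big(y_n-\xi_nA^*(I-T_2)Ay_n\big),\\ x_{n+1}=Sv_n,\end{cases} \tag{3.1}$$

*where*

$$\tau_n=\frac{\rho_n\|(I-T_1)Ax_n\|^2}{2\|A^*(I-T_1)Ax_n\|^2},\qquad \xi_n=\frac{\rho_n\|(I-T_2)Ay_n\|^2}{2\|A^*(I-T_2)Ay_n\|^2}.$$

*Assume that $\alpha_n,\beta_n\in(0,1)$ and $\rho_n\in(0,4)$ satisfy*

(i) $\displaystyle\lim_{n\to\infty}\frac{\alpha_n+\beta_n}{\rho_n(4-\rho_n)}=0$;

(ii) $\displaystyle\sum_{n=0}^\infty(\alpha_n+\beta_n)=\infty$.

*Then $x_n\to P_\Gamma u$.*

*Proof* By Lemma 2.1, $\Gamma$ is closed and convex. Let $p=P_\Gamma u$, let $h$ be as in (2.4), and put

$$s_n=\|x_n-p\|^2,\qquad \sigma_n=\kappa\rho_n(4-\rho_n),\qquad \gamma_n=\frac{\alpha_n}{1-\alpha_n}+\frac{\beta_n}{1-\beta_n}.$$

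Condition (i) forces $\alpha_n,\beta_n\to0$, so (i) and (ii) give $\gamma_n/\sigma_n\to0$ and $\sum\gamma_n=\infty$.

Let $w_n$ be whichever of $y_n,v_n$ gives the smaller value of $h$. Apply Lemma 2.2 to the first two lines of (3.1), apply (2.2) to $S$ at $v_n$ and $p$, and add. Since $\sigma_n\le1$, we obtain

$$s_n-s_{n+1}\ge\sigma_nE_n+2\gamma_nh(w_n), \tag{3.2}$$

where

$$E_n=\|x_n-y_n\|^2+\|y_n-v_n\|^2+\|(I-S)v_n\|^2+\|(I-T_1)Ax_n\|^2+\|(I-T_2)Ay_n\|^2.$$

Fix $\varepsilon>0$ and let

$$J=\{n:\ s_n-s_{n+1}<\varepsilon\gamma_n\}.$$

This set is infinite, because $s_n\ge0$ and $\sum\gamma_n=\infty$. By (3.2),

$$\frac{\sigma_n}{\gamma_n}E_n+2h(w_n)<\varepsilon,\qquad n\in J. \tag{3.3}$$

Since $\sigma_n/\gamma_n\to\infty$, the first expression in (2.4) shows that, along $J$, the points $w_n$ are bounded and $E_n\to0$.

We claim that $s_{n+1}\le\varepsilon$ for all large $n\in J$. If not, there is an infinite subset of $J$ along which $s_{n+1}>\varepsilon$ and $w_n$ converges weakly to some $q$. Take limits along this subset. Since $E_n\to0$, the distances from $x_n$, $y_n$, $v_n$ and $x_{n+1}=Sv_n$ to $w_n$ tend to zero. Thus $v_n\rightharpoonup q$, $Ax_n\rightharpoonup Aq$ and $Ay_n\rightharpoonup Aq$. The last three terms of $E_n$ and Lemma 2.1 then give $q\in\Gamma$. By (2.4), (3.3) and (2.1),

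$$\limsup s_{n+1}=\limsup\|w_n-p\|^2=\limsup h(w_n)+\langle u-p,q-p\rangle\le\frac{\varepsilon}{2}.$$

This contradiction proves the claim.

Choose $N\in J$ such that $s_{n+1}\le\varepsilon$ for all $n\in J$ with $n\ge N$. For $n\notin J$ we have $s_{n+1}\le s_n$. By induction, $s_n\le\varepsilon$ for every $n>N$. As $\varepsilon$ was arbitrary, $x_n\to p$. □

**Corollary 3.2** (Theorem 3.1 of [7], with (1.5) made explicit) *The conclusion of Theorem 3.1 holds when* (i) *and* (ii) *are replaced by* (1.4) *and* (1.5).

*Proof* Conditions (1.4) and (1.5) imply (i) and (ii). □

The following example shows that (1.5) cannot simply be omitted from Corollary 3.2, and that the quotient in (i) cannot be assumed merely bounded.

**Example 3.3** Let $H_1=H_2=\mathbb R$, $A=S=I$ and $T_1=T_2=0$. Then $\Gamma=\{0\}$, and $|(I-T_i)x|=|x|$ is convex. Take

$$u=1,\qquad x_0=\frac12,\qquad \alpha_n=\beta_n=\frac1{n+2},\qquad \rho_n=\frac2{n+1}.$$

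Every hypothesis printed in [7, Theorem 3.1] holds, and the quotient in (i) tends to $1/4$. At a nonzero point both stepsizes equal $\rho_n/2$, so each of the first two lines of (3.1) sends $1/2$ to

$$\frac1{n+2}+\frac{n+1}{n+2}\cdot\frac{n}{n+1}\cdot\frac12=\frac12.$$

Hence $x_n=1/2$ for all $n$, whereas $P_\Gamma u=0$.

**Remark 3.4** In [7] the directions $A^*(I-T_1)Ax_n$ and $A^*(I-T_2)Ay_n$ are written $\nabla f(x_n)$ and $\nabla g(y_n)$. With the explicit formulas given for them in that theorem, the algorithm there is exactly (3.1). Our convention on zero denominators does not affect the iterates, because the stepsize then multiplies the zero vector. We never use that $A^*(I-T)Ax$ is the gradient of $\frac12\|(I-T)Ax\|^2$. That identity holds for metric projections, but it fails, for instance, for $T=\frac12I$ and $A\ne0$.

**Remark 3.5** Examining only the indices at which descent fails is an idea of Maingé [9] that also underlies [10, 11]. A related principle, in which a vanishing descent term forces the error to vanish along the same subsequence, is Lemma 3.1 of Barros *et al.* [17], used there for Halpern iterations in finite dimensions. Relaxed parameter conditions for Halpern-type schemes are studied in [18]. The simplification here comes from combining (3.2) with the threshold $\varepsilon\gamma_n$. The threshold makes $J$ infinite whether or not $\{s_n\}$ is monotone. The quadratic term in (3.2) supplies both boundedness and the norm estimate on $J$, so no recursion remains to be solved.
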